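\documentclass[journal,9pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Optimal Trade-Off Between Size and Conservatism of Dimension-Free LMI Conditions for Double Fuzzy Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A double fuzzy sum with $r$ rules can be certified negative definite by the $r^2$ linear matrix inequalities (LMIs) of Tuan et al., or, less conservatively, by the $r2^{r-1}$ LMIs of Kim and Lee. We ask how large a condition must be if it is to lose at most a factor $\theta\ge1$ in the admissible cross terms, relative to the Kim--Lee condition. We consider all dimension-free conditions, that is, LMIs given by one formula for data matrices of every order, with any number of slack matrices. The least number of block rows is shown to be $(1+(\theta-1)^{\theta-1}/\theta^\theta)^r$, up to a factor polynomial in $r$ and independent of $\theta$. This rate is attained without slack variables. In particular, within this class, the exponential cost of the Kim--Lee condition cannot be avoided, and the loss of Tuan's condition is within a factor $O(\log r)$ of the best possible at polynomial size. An example with three rules and $2\times2$ data satisfies the Kim--Lee condition but not the standard slack variable condition.
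\end{abstract}

\section{Introduction}

Many analysis and design problems for T-S fuzzy systems lead to a parameterized linear matrix inequality (PLMI) that is quadratic in $r$ membership functions~\cite{TW}. In computations, it is replaced by finitely many LMIs. Some replacements involve only the data, such as that of Tuan et al.~\cite{Tuan}. Others add slack matrices~\cite{KimH,LZ} or raise the degree of the sum~\cite{Fang,Sala}.

Kim and Lee~\cite{KL} used Young's inequality to obtain a slack-free condition that contains the one in~\cite{Tuan}, and later treated nested sums~\cite{KL2}. Their improvement raises the number of LMIs from $r^2$ to $r2^{r-1}$. They regard this as the price of the relaxation, and leave a comparison with slack variable methods to future work. This suggests a question that does not appear to have been studied: \emph{how much of the price must be paid for a given part of the improvement?} One might expect slack variables to remove the price altogether. For scalar data they do, since the Kim--Lee inequalities then only bound sums of positive parts.

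This paper answers the question for dimension-free conditions, a class that contains the double sum conditions mentioned above. To come within a factor $\theta$ of the Kim--Lee condition, $\beta(\theta)^r$ block rows are necessary and sufficient up to a polynomial factor, where
\begin{equation}\label{eq:beta}
\beta(\theta)=1+\frac{(\theta-1)^{\theta-1}}{\theta^\theta}\qquad(0^0=1).
\end{equation}
Thus $\beta(1)=2$ and $\beta(2)=5/4$. The upper bound uses a random subfamily of rescaled Kim--Lee LMIs. The main contribution is the lower bound, which allows arbitrary slack matrices and arbitrary coupling between the blocks.

The closest earlier results come from other fields. The function~\eqref{eq:beta} was found by Esmer et al.~\cite[Thm.~5.1]{Esmer} as the optimal base of approximate exhaustive search with a membership oracle. Our upper bound adapts their sampling idea; their oracle lower bound does not apply to LMIs. Each row of the Kim--Lee condition is a matrix cube problem, for which Ben-Tal and Nemirovski~\cite{BN} gave a compact relaxation whose loss is measured from the center of the cube, rather than from a vertex as here. A trade-off between size and approximation factor for linear programs for clique is given in~\cite{BM}. Superpolynomial lower bounds for semidefinite formulations of combinatorial problems were proved in~\cite{LRS}, and recently strengthened to nearly exponential and exponential bounds for constant-factor approximation~\cite{KLin,PP}. These results do not assume a dimension-free structure, but they concern other problems and do not determine the constant in the exponent. Our argument is different, and gives the exact base for every factor $\theta$.

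\textit{Notations:} $\I_r=\{1,\dots,r\}$ with $r\ge2$. A $d$-set is a set with $d$ elements, and $\one_S$ is the indicator of $S$. The symbols $\prec$ and $\preceq$ refer to the semidefinite order, $\otimes$ is the Kronecker product, $\langle A,B\rangle=\tr(A^\top B)$, and $\|\cdot\|$ is the Euclidean norm. We write $\beta=\beta(\theta)$ and $\gamma=\beta-1$.

\section{Problem Formulation}

For data $\Phi_{ij}=\Phi_{ij}^\top\in\R^{n\times n}$, $i,j\in\I_r$, the PLMI is
\begin{equation}\label{eq:plmi}
\Phi(h)=\sum_{i,j=1}^r h_ih_j\Phi_{ij}\prec0\quad\text{for all }h\ge0,\ \sum_ih_i=1 .
\end{equation}
Put $\Psi_{ij}=(\Phi_{ij}+\Phi_{ji})/2$. For $\theta\ge1$, let $K_\theta$ denote the system
\begin{equation}\label{eq:K}
\Phi_{ii}+\theta\sum_{j\in J}\Psi_{ij}\prec0,\qquad i\in\I_r,\quad J\subseteq\I_r\setminus\{i\}.
\end{equation}
By convexity, $K_\theta$ implies $K_{\theta'}$ for $1\le\theta'\le\theta$. Two known conditions can be stated in these terms.

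\begin{lemma}[Theorem 2.2 of~\cite{Tuan}]\label{lem:tuan}
The LMIs of $K_{r-1}$ with $|J|\le1$ imply~\eqref{eq:plmi}.
\end{lemma}

\begin{lemma}[Theorem 1 of~\cite{KL}]\label{lem:KL}
The system $K_1$ implies~\eqref{eq:plmi}.
\end{lemma}

A \emph{dimension-free condition of size $m$} is an LMI
\begin{equation}\label{eq:test}
L(\Phi,Y)=\sum_{i,j}A_{ij}\otimes\Phi_{ij}+\sum_u\big(B_u\otimes Y_u+B_u^\top\otimes Y_u^\top\big)\prec0
\end{equation}
whose feasibility in the slack matrices $Y_u\in\R^{n\times n}$ implies~\eqref{eq:plmi}, for every $n$ and all data. Here $A_{ij}=A_{ij}^\top$ and $B_u$ are real $m\times m$ matrices that do not depend on $n$, and the number of slack matrices is unrestricted. Several LMIs are combined block diagonally, so the total row size, the complexity measure used in~\cite{KL}, is $N_L=nm$.

Lemmas~\ref{lem:tuan} and~\ref{lem:KL} have this form, with $m=r^2$ and $m=r2^{r-1}$. So do the conditions of~\cite{KimH,LZ,Fang} and each level of~\cite{Sala}, with all inequalities taken strict. For instance, the condition of Liu and Zhang~\cite{LZ} asks for matrices $X_{ij}=X_{ji}^\top$ with
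\begin{equation}\label{eq:LZ}
\Phi_{ij}+\Phi_{ji}\prec X_{ij}+X_{ji}\ \ (i\le j),\qquad [X_{ij}]_{i,j=1}^r\prec0 .
\end{equation}

A condition has \emph{loss at most $\theta$} if it is feasible for all data, of every order $n$, that satisfy $K_\theta$. In other words, whatever Lemma~\ref{lem:KL} certifies, the condition certifies after the cross terms $\Phi_{ij}$, $i\ne j$, are divided by $\theta$. It may also certify data that Lemma~\ref{lem:KL} rejects. Lemma~\ref{lem:KL} has loss $1$, and Lemma~\ref{lem:tuan} has loss at most $r-1$.

Our problem is to determine $m(r,\theta)$, the least size of a dimension-free condition with loss at most $\theta$.

\section{Main Results}

\subsection{Preliminary Lemmas}

We use the following standard facts.

\emph{Binomial estimates.} For $a,b\ge0$, let
\[
F(a,b)=(a+b)\ln(a+b)-a\ln a-b\ln b,
\]
with $0\ln0=0$. This function is nondecreasing in each variable, concave and positively homogeneous, hence superadditive. We have $e^{F(a,(\theta-1)a)}=\gamma^{-a}$ and, for integers $a,b\ge0$,
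\begin{equation}\label{eq:binom}
\frac{e^{F(a,b)}}{a+b+1}\le\binom{a+b}{a}\le e^{F(a,b)} .
\end{equation}

\emph{Finsler's lemma.} If $Q\succeq0$ and $P$ is positive definite on $\ker Q$, then $P+\lambda Q\succ0$ for all large $\lambda$.

\emph{Matrix Chernoff bound~\cite{Tropp}.} Take $q$ independent positive semidefinite matrices of order $D$, each with mean $I$ and spectral norm at most $\Gamma$. For $0<\epsilon<1$, their sum lies between $(1-\epsilon)qI$ and $(1+\epsilon)qI$, except with probability at most $2D\exp(-\epsilon^2q/(3\Gamma))$.

The lower bound also needs three lemmas on spaces of functions. Fix integers $\ell\ge0$ and $t$ such that $d:=\ell+2\le t\le r$. Let $\Omega$ be the family of $t$-subsets of $\I_r$, with uniform probability measure $\mu$ and expectation $\mathbb E$. Put
\[
\Omega_j=\{T\in\Omega: j\in T\},\qquad N=\binom r\ell\Big/\binom t\ell .
\]
For a linear space $\F$ of maps $\Omega\to\R^m$ and a set $Z\subseteq\Omega$, let $\F[Z]$ consist of the maps in $\F$ that vanish outside $Z$, and let $\one_Z\F=\{\one_Z\phi:\phi\in\F\}$. For $\kappa>0$, call $\F$ \emph{$\kappa$-spread} if
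\[
\dim\F[Z]\le\kappa\mu(Z)\quad\text{for all }Z\subseteq\Omega .
\]

\begin{lemma}\label{lem:scale}
Let $\F$ be $\kappa$-spread, of dimension $M\ge1$. There are a linear bijection $y\mapsto\psi_y$ from $\R^M$ to $\F$, weights $w_T\ge0$ and matrices $R_T\succeq0$, $T\in\Omega$, such that
\[
y^\top R_Ty=w_T\|\psi_y(T)\|^2,\quad \mathbb E R_T=I,\quad \tr R_T\le2\kappa .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:scale}.
\end{IEEEproof}

\begin{lemma}\label{lem:entropy}
If $\F\ne\{0\}$ is $\kappa$-spread and $2(r+1)\kappa<N$, then $\sum_{j=1}^r\dim\F[\Omega_j]<\ell\dim\F$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:entropy}.
\end{IEEEproof}

Lemma~\ref{lem:scale} is a variant of the scaling theorems of Barthe~\cite{Barthe} and Forster~\cite{Forster}. The proof of Lemma~\ref{lem:entropy} follows Nayak's entropy argument for random access codes~\cite{Nayak}. Together they give the key lemma below.

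For a $d$-set $S\subseteq\I_r$, call maps $(\phi_j)_{j\in S}$ \emph{compatible} if $\phi_j(T)=\phi_{j'}(T)$ whenever $T\in\Omega$ and $j,j'\in S\setminus T$. The lemma says that all compatible families from a small space can be glued inside one spread space.

\begin{lemma}\label{lem:glue}
Let $\dim\F_0\le m$ and $2(r+1)\kappa<N$. There are a set $\Omega^*\subseteq\Omega$ with $\mu(\Omega\setminus\Omega^*)\le2r^2m/\kappa$ and a $\kappa$-spread space $\F^*\supseteq\one_{\Omega^*}\F_0$ of maps vanishing outside $\Omega^*$, with the following property. For every $d$-set $S$ and every compatible family $(\phi_j)_{j\in S}$ in $\F_0$, some $\phi\in\F^*$ satisfies
\[
\phi(T)=\phi_j(T)\quad\text{for all }T\in\Omega^*,\ j\in S\setminus T .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:glue}.
\end{IEEEproof}

\subsection{A Condition Without Slack Variables}

\begin{theorem}\label{th:upper}
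For all $r\ge2$ and $\theta\ge1$, some subfamily of at most $2r^7\beta(\theta)^r$ LMIs of $K_\theta$ implies $K_1$, and hence~\eqref{eq:plmi}. Thus $m(r,\theta)\le2r^7\beta(\theta)^r$.
\end{theorem}
\begin{IEEEproof}
Fix $i$ and put $\bar r=r-1$. All sets in this proof lie in $\I_r\setminus\{i\}$. For $1\le t\le\bar r$, let $a=\lceil t/\theta\rceil$ and $\nu=\binom{\bar r}a/\binom ta$. Since $t>\theta(a-1)$, \eqref{eq:binom} gives
\[
\nu\le\bar r\,\frac{\binom{\bar r}{a-1}}{\binom t{a-1}}\le\bar rr\binom{\bar r}{a-1}\gamma^{a-1}\le\bar rr\beta^{\bar r}.
\]
Draw $\lceil\bar rrt\nu\rceil$ independent uniform $a$-sets.

Let $T$ be a $t$-set, $c=(a/t)\one_T$, and let $y$ be any vector. In a random cyclic order of $T$, each of the $t$ arcs of length $a$ is a uniform $a$-subset of $T$, and their indicators have average $c$. Hence one draw $J$ satisfies
\begin{equation}\label{eq:net}
J\subseteq T,\qquad(\one_J-c)^\top(y-c)\le0
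\end{equation}
with probability at least $1/(t\nu)$.

Consider the pairs $(T,y)$ in which $y$ is the point nearest to $c$ in the convex hull of the indicators of some list of $t$ $a$-subsets of $T$, repetitions allowed. There are at most $2^{\bar r+\bar r^2}=2^{\bar rr}$ such pairs. For each, the probability that no draw satisfies~\eqref{eq:net} is at most $e^{-\bar rr}$. We can therefore fix draws that meet~\eqref{eq:net} for every pair.

Given $T$, let $y$ now be the point nearest to $c$ in the convex hull of the indicators of all drawn subsets of $T$. By Carath\'eodory's theorem, $(T,y)$ is one of the pairs above. Every drawn $J\subseteq T$ satisfies $(\one_J-c)^\top(y-c)\ge\|y-c\|^2$, so~\eqref{eq:net} forces $y=c$. A convex combination of the LMIs~\eqref{eq:K} for the drawn sets is thus
\[
\Phi_{ii}+\frac{\theta a}{t}\sum_{j\in T}\Psi_{ij}\prec0 .
\]
As $\theta a/t\ge1$, this and $\Phi_{ii}\prec0$ give the LMI of $K_1$ for $(i,T)$. Over all $i$ and $t$, including $J=\emptyset$, we have used at most $r(1+2\bar r^4r^2\beta^{\bar r})\le2r^7\beta^r$ LMIs.
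\end{IEEEproof}

\subsection{A Lower Bound With Arbitrary Slack Variables}

\begin{theorem}\label{th:lower}
For all $r\ge2$ and $\theta\ge1$, every dimension-free condition~\eqref{eq:test} with loss at most $\theta$ has size $m\ge10^{-7}r^{-14}\beta(\theta)^r$.
\end{theorem}

The proof shows that a small condition forces a linear inequality among values $x^\top\Phi(\one_T)x$ of all the data it certifies. We then give data that satisfy $K_\theta$ and violate this inequality.

\begin{IEEEproof}
The bound is below $1$ for $r<20$, so let $r\ge20$.

\emph{Step 1: Parameters.} Take
\[
\ell=\Big\lfloor\frac{(r+1)\gamma}{1+\gamma}\Big\rfloor,\qquad d=\ell+2,\qquad t=\lceil\theta\ell\rceil+2 .
\]
For $z>0$ we have $(1+1/z)^z\ge1+z\ln(1+1/z)\ge1+z/(1+z)$. With $z=\theta-1$ this gives $1/\gamma\ge2\theta-1$, which also holds at $\theta=1$. Hence $\theta\ell\le(r+1)/2$, and $d\le t\le r$.

The integer $\ell$ is a mode of the binomial distribution with parameters $r$ and $\gamma/(1+\gamma)$, so $\binom r\ell\gamma^\ell\ge\beta^r/(r+1)$. Since $t\le\lfloor\theta\ell\rfloor+3$, we also have $\binom t\ell\le r^3\binom{\lfloor\theta\ell\rfloor}\ell\le r^3\gamma^{-\ell}$. Therefore
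\[
\beta^r/(2r^4)\le N\le2^r .
\]
Put $\kappa=10^{-6}r^{-8}N$. It suffices to prove $2r^2m\ge\kappa$. Suppose, to the contrary, that $2r^2m<\kappa$.

\emph{Step 2: Factorization.} This is the usual duality step for semidefinite lifts~\cite{GPT}. Fix $T\in\Omega$ and take $n=1$. Since~\eqref{eq:test} implies~\eqref{eq:plmi}, the linear space of matrices $\diag(L(\Phi,Y),-\Phi(\one_T))$ contains no negative definite matrix. It is therefore orthogonal to some nonzero $\diag(U_T,\tau)\succeq0$. Since~\eqref{eq:test} is feasible for some scalar data, $\tau>0$, and we normalize $\tau=1$. Comparing coefficients gives $\langle U_T,B_u\rangle=0$ and $\langle U_T,A_{ij}\rangle=(\one_T)_i(\one_T)_j$. Thus $U_T\ne0$ and, for every $n$ and $x\in\R^n$,
\begin{equation}\label{eq:fact}
\langle U_T\otimes xx^\top,L(\Phi,Y)\rangle=x^\top\Phi(\one_T)x .
\end{equation}

Apply Lemma~\ref{lem:glue} to $\F_0=\{T\mapsto U_T^{1/2}v:v\in\R^m\}$. By our supposition $\Omega^*\ne\emptyset$, so $M=\dim\F^*$ satisfies $1\le M\le\kappa$. Apply Lemma~\ref{lem:scale} to $\F^*$. We may take $w_T=0$ outside $\Omega^*$, since this does not change $R_T$.

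\emph{Step 3: Sampling.} Let $q=\lceil N\rceil$, $k=64r^3$ and $\epsilon=1/(20r^2)$. For $a=1,\dots,q$ and $s=1,2$, draw $T_a\in\Omega$ and $\xi_{as}\in\{-1,1\}^k$, all independently and uniformly. Let $\hat\xi_{as}=(1,\xi_{as})\in\R^{k+1}$. With positive probability, the following hold.
\begin{enumerate}
\item[(a)] Each $d$-set is contained in $T_a$ for at most $r$ indices $a$.
\item[(b)] $|\xi_{as}^\top\xi_{a's'}|\le k/(4r)$ whenever $(a,s)\ne(a',s')$.
\item[(c)] For $s=1,2$, the matrix $\sum_a\hat\xi_{as}\hat\xi_{as}^\top\otimes R_{T_a}$ lies between $(1-\epsilon)qI$ and $(1+\epsilon)qI$.
\end{enumerate}
Indeed, a given $d$-set lies in $T_a$ with probability $\binom td/\binom rd\le1/N$. So (a) fails with probability at most $2^r(q/N)^r/r!\le4^r/r!$. By Hoeffding's inequality, (b) fails with probability at most $4q^2e^{-2r}\le4(4/e^2)^r$. For (c), use the matrix Chernoff bound with $\Gamma=2\kappa(k+1)$, for which $\epsilon^2q/(3\Gamma)\ge6r$. The failure probability is at most $4(k+1)2^re^{-6r}$. The three bounds sum to less than $1$ for $r\ge20$. Fix a sample satisfying (a)--(c).

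For a $d$-set $S$, there are at most $2r$ vectors $\xi_{as}$ with $T_a\supseteq S$. By (b), their Gram matrix is at least $(k/2)I$. The least-norm solution $c_S\in\R^k$ of
\begin{equation}\label{eq:cS}
s\,c_S^\top\xi_{as}=1\qquad(T_a\supseteq S,\ s=1,2)
\end{equation}
therefore exists and satisfies $\|c_S\|^2\le\sigma:=4r/k$. If there are no equations, $c_S=0$.

\emph{Step 4: Subspaces.} Let $n=1+k+d\binom rd$. Write $x\in\R^n$ as $(f,g,\delta)$, where $f\in\R$, $g\in\R^k$, and $\delta$ has one coordinate $\delta_{Sj}$ for each $d$-set $S$ and each $j\in S$. Define
\[
\pi_j(x)=\sum_{S\ni j}\delta_{Sj}^2+\sum_S\Big(f-c_S^\top g-\sum_{i\in S}\delta_{Si}\Big)^2 .
\]
The second sum asks that $f-c_S^\top g$ be split into additive shares, as in secret sharing~\cite{BL}. For nonempty $T\subseteq\I_r$, let $V_T$ be the subspace on which $\pi_j=0$ for all $j\in T$. If $T$ contains a $d$-set $S$, then $f=c_S^\top g$ on $V_T$. Hence
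\begin{equation}\label{eq:excl}
f^2\le\sigma\|g\|^2\quad\text{on }V_T,\text{ if }|T|\ge d .
\end{equation}

There are vectors $x_{as}\in V_{T_a}$ with $f=1$ and $g=s\xi_{as}$. For $S\not\subseteq T_a$, put the whole of $f-c_S^\top g$ on one coordinate $\delta_{Sj}$ with $j\notin T_a$. For $S\subseteq T_a$, this quantity is zero by~\eqref{eq:cS}. Define
\begin{align*}
W_s&=\sum_aw_{T_a}U_{T_a}\otimes x_{as}x_{as}^\top\qquad(s=1,2),\\
W_0&=\sum_{T\in\Omega}\sum_S\sum_{j,j'\in S\setminus T}U_T\otimes(e_{Sj}-e_{Sj'})(e_{Sj}-e_{Sj'})^\top ,
\end{align*}
where $e_{Sj}\in\R^n$ is the unit vector of the coordinate $\delta_{Sj}$. In each term of $W_0$, we have $e_{Sj}-e_{Sj'}\in V_T$.

\emph{Step 5: The forced inequality.} Let $\omega=4+1/(2r^2)$. We claim that for some $\Lambda\ge0$,
\begin{equation}\label{eq:dom}
W_2\preceq\omega W_1+\Lambda W_0 .
\end{equation}
Identify $\zeta\in\R^m\otimes\R^n$ with an $m\times n$ matrix $C$, so that $\zeta^\top(U_T\otimes xx^\top)\zeta=\|U_T^{1/2}Cx\|^2$. The columns of $U_T^{1/2}C$, as functions of $T$, belong to $\F_0$. Denote them by $\phi_0$, by $\phi_1,\dots,\phi_k$ and by $\phi_{Sj}$, according to the coordinates $f$, $g$ and $\delta$.

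Suppose $\zeta\in\ker W_0$. Then each family $(\phi_{Sj})_{j\in S}$ is compatible, and Lemma~\ref{lem:glue} glues it to some $\phi_S\in\F^*$. For $T\in\Omega^*$ and $x\in V_T$, we have $\delta_{Sj}=0$ when $j\in T$, so
\[
\sum_{j\in S}\delta_{Sj}\phi_{Sj}(T)=\sum_{j\in S}\delta_{Sj}\phi_S(T)=(f-c_S^\top g)\phi_S(T).
\]
Consequently, for these $T$ and $x$,
\[
U_T^{1/2}Cx=f\psi_{y_0}(T)+\sum_{i=1}^kg_i\psi_{y_i}(T),
\]
where $\psi_{y_0}=\one_{\Omega^*}\phi_0+\sum_S\phi_S$ and $\psi_{y_i}=\one_{\Omega^*}\phi_i-\sum_S(c_S)_i\phi_S$ lie in $\F^*$. Thus $\zeta^\top W_s\zeta$ is the quadratic form of the matrix in (c) at the vector $(y_0,sy_1,\dots,sy_k)$. The squared norm of this vector grows by a factor of at most $4$ from $s=1$ to $s=2$. Hence
\[
\zeta^\top W_2\zeta\le4\,\frac{1+\epsilon}{1-\epsilon}\,\zeta^\top W_1\zeta\qquad(\zeta\in\ker W_0).
\]
The factor on the right is smaller than $\omega$. So $\zeta^\top(\omega W_1-W_2)\zeta>0$ on $\ker W_0$, unless $\zeta$ is in the common kernel of $W_0,W_1,W_2$. Finsler's lemma, applied on the orthogonal complement of this common kernel, gives~\eqref{eq:dom}.

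\emph{Step 6: The data.} For $\eta,\lambda>0$, define symmetric matrices by
\begin{align*}
x^\top\Phi_{ii}x&=-\theta\ell f^2-\eta\|x\|^2,\\
x^\top\Phi_{ij}x&=f^2-\sigma\|g\|^2-\lambda\big(\pi_i(x)+\pi_j(x)\big)\quad(i\ne j).
\end{align*}
Clearly $\Phi_{ii}\prec0$. For $J\ne\emptyset$, the coefficient of $-\lambda$ in~\eqref{eq:K} is positive semidefinite with kernel $V_{J\cup\{i\}}$. On this kernel, the quadratic form of~\eqref{eq:K} is
\[
-\theta\ell f^2+\theta|J|(f^2-\sigma\|g\|^2)-\eta\|x\|^2\le-\eta\|x\|^2 .
\]
The inequality is immediate if $|J|\le\ell$, and follows from~\eqref{eq:excl} otherwise. By Finsler's lemma, for each $\eta>0$ we can choose $\lambda$ so that $K_\theta$ holds. Then $L(\Phi,Y)\prec0$ for some $Y$.

Put $\alpha=t-1-\theta\ell\ge1$. For $T\in\Omega$ and $x\in V_T$,
\[
-x^\top\Phi(\one_T)x/t=(t-1)\sigma\|g\|^2-\alpha f^2+\eta\|x\|^2 .
\]
Apart from the last term, this equals $0$ at $e_{Sj}-e_{Sj'}$, and $bs^2-\alpha$ at $x_{as}$, where $b=4r(t-1)\le4r^2$. Take the inner product of~\eqref{eq:dom} with $-L(\Phi,Y)/t$ and use~\eqref{eq:fact}. Nothing in~\eqref{eq:dom} depends on $\eta$ or $\lambda$, so we may let $\eta\to0$. After division by $\sum_aw_{T_a}$, which is positive by (c), we obtain
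\[
4b-\alpha\le\omega(b-\alpha).
\]
This says that $3\alpha\le(b-\alpha)/(2r^2)\le2$, contradicting $\alpha\ge1$.
\end{IEEEproof}

\subsection{Consequences}

\begin{corollary}\label{cor}
The following hold for dimension-free conditions.
\begin{enumerate}
\item For each fixed $\theta\ge1$, $m(r,\theta)^{1/r}\to\beta(\theta)$ as $r\to\infty$. In particular, a condition containing Lemma~\ref{lem:KL} has total row size at least $n2^{r-O(\log r)}$.
\item If a condition of size $m$ has loss at most $\theta$, then
\[
\theta\ge\frac{r}{4\ln(10^7r^{14}m)} .
\]
\item If $r\to\infty$, $\ln m/\ln r\to\infty$ and $\ln m=o(r)$, then the best loss at size at most $m$ is $(1+o(1))\,r/(e\ln m)$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Theorems~\ref{th:upper} and~\ref{th:lower} give $\ln m(r,\theta)=r\ln\beta(\theta)+O(\ln r)$, uniformly in $\theta$. This proves 1). Since $\theta\gamma=(1-1/\theta)^{\theta-1}\ge1/e$ and $\gamma\le1$, we have $\ln\beta\ge\gamma\ln2\ge1/(4\theta)$, so Theorem~\ref{th:lower} gives 2). For 3), note that $\theta\ln\beta(\theta)\to1/e$ as $\theta\to\infty$, and apply the uniform estimate at $\theta=(1\pm\varepsilon)r/(e\ln m)$ for each fixed $\varepsilon\in(0,1)$.
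\end{IEEEproof}

\begin{remark}
In terms of the guaranteed loss, slack variables save at most a polynomial factor in size. By item 2), every dimension-free condition of polynomial size has loss $\Omega(r/\log r)$, whereas Lemma~\ref{lem:tuan} already achieves $r-1$.
\end{remark}

\begin{remark}
The data in the proof of Theorem~\ref{th:lower} can have order exponential in $r$. The theorem does not cover conditions tailored to one small $n$ or to data with special structure. The polynomial factors have not been optimized, so the bounds are informative only for large $r$. The subfamily in Theorem~\ref{th:upper} is obtained by a probabilistic argument.
\end{remark}

For the usual slack variable conditions, the loss is already visible at $n=2$. Say that $\Phi$ has a \emph{certificate of level $p$} if
\[
-(h_1+\dots+h_r)^p\,x^\top\Phi(h)x
\]
is a sum of terms $h_1^{\alpha_1}\cdots h_r^{\alpha_r}(v(h)^\top x)^2$, each homogeneous of degree $p+2$ in $h$, where $v$ is a vector of polynomials. Feasibility of~\eqref{eq:LZ} gives a certificate of level $0$. The P\'olya-type conditions of~\cite{Fang,Sala} give certificates of a fixed higher level.

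\begin{proposition}\label{prop}
Fix $p\ge0$ and $\theta\ge1$. Suppose that all $2\times2$ data satisfying $K_\theta$ have a certificate of level $p$. Then $\theta\ge r-2$. If $p=0$, then $\theta\ge r-1$.
\end{proposition}
\begin{IEEEproof}
First let $p=0$. With $x=(f,g)\in\R^2$, $\eta>0$ and $i\ne j$, set
\[
x^\top\Phi_{ii}x=-\theta f^2-\eta\|x\|^2,\quad x^\top\Phi_{ij}x=f^2-\lambda(g-(i+j)f)^2 .
\]
The LMIs~\eqref{eq:K} hold for $|J|\le1$ and $\lambda\ge0$. For $|J|\ge2$ the coefficient of $-\lambda$ is positive definite, so $K_\theta$ holds for large $\lambda$.

Let $Z_{ij}=(1,i+j)^\top(1,i+j)$ for $i\ne j$, and $Z_{ii}=\diag(1+\varepsilon,\tau)$ with $\varepsilon>0$. The principal submatrix of $Z=[Z_{ij}]$ on the $f$ coordinates is $\one\one^\top+\varepsilon I$, so $Z\succ0$ for large $\tau$. The linear functional that sends $h_ih_jxx^\top$ to $Z_{ij}$, entry by entry, is nonnegative on every term of a level $0$ certificate. Hence
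\[
0\ge\sum_{i,j}\langle Z_{ij},\Phi_{ij}\rangle=r\big(r-1-\theta(1+\varepsilon)-\eta(1+\varepsilon+\tau)\big).
\]
Letting $\eta\to0$ and then $\varepsilon\to0$ gives $\theta\ge r-1$.

For general $p$ we may assume $r\ge3$. We add a zero row, as is done for copositive matrices in~\cite{LV}. The polynomials with a representation of the above form make up a closed cone, since the terms with integral $1$ over the product of the simplex and the unit circle form a compact set. Take any $2\times2$ data for $r-1$ rules that satisfy $K_\theta$. Adding $\Phi_{ir}=\Phi_{ri}=0$ for $i<r$ and $\Phi_{rr}=-\varepsilon I$ preserves $K_\theta$. By closedness, a certificate also exists at $\varepsilon=0$. The leading coefficients in $h_r$ of its terms are nonnegative for $h\ge0$ and cannot cancel. So every term has degree at most $p$ in $h_r$, and the coefficient of $h_r^p$ is a level $0$ certificate for the original data. The first part now gives $\theta\ge r-2$.
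\end{IEEEproof}

\section{Examples}

\begin{example}
Let $r=3$, $\Phi_{ii}=-\diag(21,1)$, $\Phi_{ji}=\Phi_{ij}$, $\Phi_{23}=\diag(20,-40)$, and
\[
\Phi_{12}=\begin{bmatrix}-20&40\\40&-40\end{bmatrix},\qquad
\Phi_{13}=\begin{bmatrix}-20&-40\\-40&-40\end{bmatrix}.
\]
The matrices in $K_1$ are the negatives of $\diag(21,1)$, $\diag(1,41)$, $\diag(61,81)$,
\[
\begin{bmatrix}41&\pm40\\\pm40&41\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}21&\pm40\\\pm40&81\end{bmatrix}.
\]
Hence Lemma~\ref{lem:KL} certifies~\eqref{eq:plmi}.

However, \eqref{eq:LZ} is infeasible. Let $E=[E_{ij}]$ be symmetric with zero diagonal, $E_{12}=1$, $E_{13}=-1$ and $E_{23}=0$. Take $Z_{ij}=(1,E_{ij})^\top(1,E_{ij})$ for $i\ne j$, and $Z_{ii}=\diag(3/2,6)$. After reordering the coordinates,
\[
Z=\begin{bmatrix}\one\one^\top+\frac12I&E\\E&6I+[E_{ij}^2]\end{bmatrix}.
\]
Both $E$ and $[E_{ij}^2]$ have spectral norm $\sqrt2$, and $\frac12(6-\sqrt2)>2$, so $Z\succ0$. Since $\sum_{i,j}\langle Z_{ij},\Phi_{ij}\rangle=120-112.5>0$, there is no certificate of level $0$.

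Conversely, the scalar data $\Phi_{11}=-1$, $\Phi_{22}=-9$, $\Phi_{12}=\Phi_{21}=2$ satisfy~\eqref{eq:LZ} but not $K_1$. Neither condition contains the other.
\end{example}

\begin{example}
For an integer $\theta\le r-1$, there is an obvious way to interpolate between Lemmas~\ref{lem:KL} and~\ref{lem:tuan}. Split $\I_r\setminus\{i\}$ into $\theta$ nearly equal groups, and impose~\eqref{eq:K} only when $J$ lies in one group. Averaging over the groups gives $K_1$. For fixed $\theta$, the size grows with base $2^{1/\theta}$. This is not optimal for any $\theta\ge2$, because then $\ln\beta<\gamma\le1/(2\theta)$.
\begin{center}
\begin{tabular}{l|cccc}
Loss $\theta$&1&2&3&5\\\hline
Grouping, $2^{1/\theta}$&2&1.414&1.260&1.149\\
Optimal, $\beta(\theta)$&2&1.250&1.148&1.082
\end{tabular}
\end{center}
\end{example}

\section{Conclusions}

Among dimension-free LMI conditions for double fuzzy sums, a loss of at most $\theta$ relative to the Kim--Lee condition costs $\beta(\theta)^r$ block rows, up to a polynomial factor, whether or not slack variables are used. The conditions of Kim and Lee and of Tuan et al.\ lie at the two ends of this curve. It remains open to find the corresponding curve for data of a fixed order $n\ge2$, and to construct explicit subfamilies meeting Theorem~\ref{th:upper}.

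\appendices

\section{Proof of Lemma~\ref{lem:scale}}\label{app:scale}

Choose a basis $\phi_1,\dots,\phi_M$ of $\F$, and let $G_T=[\phi_a(T)^\top\phi_b(T)]_{a,b}$. We show that
\[
\mathcal J(A)=2\kappa\,\mathbb E\ln(1+\tr AG_T)-\ln\det A
\]
attains its minimum over $A\succ0$.

Let $P$ be an orthogonal projector of rank $i\ge1$. The maps whose coefficient vectors lie in its range vanish outside $\{T:\tr PG_T>0\}$, so this set has measure at least $i/\kappa$. Thus
\[
P\mapsto\max_{Z:\,\kappa\mu(Z)\ge i}\ \min_{T\in Z}\tr PG_T
\]
is positive and continuous. By compactness, it is at least some $c>0$ for all $P$ and $i$.

Let $\lambda_1\ge\dots\ge\lambda_M$ be the eigenvalues of $A$. Since $A\succeq\lambda_iP$ for a projector $P$ of rank $i$, we get $\kappa\mu\{T:\tr AG_T\ge c\lambda_i\}\ge i$. Hence, for every $z\ge0$,
\[
\kappa\mu\{T:\ln(1+\tr AG_T)>z\}\ge\#\{i:\ln(1+c\lambda_i)>z\}.
\]
Integration over $z$ gives $\mathcal J(A)\ge\sum_i(2\ln(1+c\lambda_i)-\ln\lambda_i)$. Each summand is bounded below and tends to infinity as $\lambda_i\to0$ or $\lambda_i\to\infty$. So a minimizer $A$ exists.

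At the minimizer, $\mathbb E\,w_TG_T=A^{-1}$, where $w_T=2\kappa/(1+\tr AG_T)$. Then $R_T=w_TA^{1/2}G_TA^{1/2}$ and $\psi_y=\sum_a(A^{1/2}y)_a\phi_a$ have the required properties.

\section{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}

For $A\succeq0$, let $H(A)=-\tr(A\ln A)$. Holevo's bound~\cite{Holevo}, for two states and a two-outcome measurement, can be written in homogeneous form as follows. If $A,B\succeq0$, $P$ is an orthogonal projector and $P'=I-P$, then
\begin{multline}\label{eq:holevo}
H(A)+H(B)-H(A+B)\\
\le F(\tr AP,\tr BP)+F(\tr AP',\tr BP').
\end{multline}
When $AP=0$, the right-hand side is $F(\tr A,\tr BP')$.

Let $M=\dim\F$, and suppose that $\sum_j\dim\F[\Omega_j]\ge\ell M$. With the notation of Lemma~\ref{lem:scale}, put $\rho_T=R_T/(M|\Omega|)$. Then $\sum_T\rho_T=I/M$, and every eigenvalue of $\rho_T$ is at most $2\kappa/(M|\Omega|)$. Therefore
\[
\Delta:=\sum_TH(\rho_T)-H(I/M)\ge\ln\frac{|\Omega|}{2\kappa}.
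\]

Let $P_j$ be the orthogonal projector onto $\{y:\psi_y\in\F[\Omega_j]\}$. Then $\rho_TP_j=0$ when $j\notin T$. For a binary word $v$, let $\rho_v$ be the sum of the $\rho_T$ for which $\one_T$ begins with $v$. Telescoping and~\eqref{eq:holevo} give
\begin{align*}
\Delta&=\sum_{j=1}^r\sum_{v\in\{0,1\}^{j-1}}\big(H(\rho_{v0})+H(\rho_{v1})-H(\rho_v)\big)\\
&\le\sum_{j=1}^r\sum_{v\in\{0,1\}^{j-1}}F\big(\tr\rho_{v0},\tr\rho_{v1}(I-P_j)\big).
\end{align*}
The first arguments of $F$ sum to $r-t$. The second arguments sum to $t-\sum_j\tr P_j/M\le t-\ell$. By superadditivity, monotonicity and~\eqref{eq:binom},
\[
\frac1{2\kappa}\binom rt\le e^{F(r-t,\,t-\ell)}\le(r+1)\binom{r-\ell}{t-\ell}.
\]
Since $\binom rt/\binom{r-\ell}{t-\ell}=N$, this contradicts $2(r+1)\kappa<N$.

\section{Proof of Lemma~\ref{lem:glue}}\label{app:glue}

Write $Z^c=\Omega\setminus Z$. For any space $\mathcal G$ of maps and any $Z,Z'\subseteq\Omega$, the rank--nullity theorem gives
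\begin{equation}\label{eq:rn}
\dim(\one_{Z^c}\mathcal G)[Z']=\dim\mathcal G[Z'\cup Z]-\dim\mathcal G[Z].
\end{equation}

\emph{First deletion.} Let $Z_1$ maximize $\dim\F_0[Z]-\kappa\mu(Z)$. Comparison with $Z=\emptyset$ gives $\kappa\mu(Z_1)\le m$. By maximality and~\eqref{eq:rn}, $\F_1=\one_{Z_1^c}\F_0$ is $\kappa$-spread.

\emph{Enlargement.} To a compatible family $(\phi_j)_{j\in S}$ in $\F_0$, associate its \emph{patch}
\[
\psi(T)=\begin{cases}0,&T\in Z_1\text{ or }S\subseteq T,\\
\phi_j(T)\text{ for any }j\in S\setminus T,&\text{otherwise.}\end{cases}
\]
Let $\F$ be maximal among the $\kappa$-spread spaces spanned by $\F_1$ and a possibly empty set of patches. Put $M=\dim\F$. At least $M-m$ patches in $\F$ are linearly independent modulo $\F_1$. Each of them gives an element $\psi-\one_{Z_1^c}\phi_j$ of $\F[\Omega_j]$ for each of its $d$ indices $j$. For fixed $j$, these elements are linearly independent. If $M>0$, Lemma~\ref{lem:entropy} therefore yields
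\[
d(M-m)\le\sum_j\dim\F[\Omega_j]<(d-2)M .
\]
In all cases, $2M\le rm$.

\emph{Second deletion.} Put $\mathcal G_0=\F$ and $\mathcal G_j=\one_{\Omega_j^c}\F$ for $j\in\I_r$. Let $Z_2$ maximize $\sum_{j=0}^r\dim\mathcal G_j[Z]-\frac\kappa2\mu(Z)$. Then $\kappa\mu(Z_2)\le2(r+1)M$ and, for $0\le j\le r$ and all $Z$,
\begin{equation}\label{eq:max}
\dim\mathcal G_j[Z\cup Z_2]-\dim\mathcal G_j[Z_2]\le\frac\kappa2\mu(Z\setminus Z_2).
\end{equation}
Set $\Omega^*=(Z_1\cup Z_2)^c$ and $\F^*=\one_{Z_2^c}\F$. We have
\[
\kappa\mu(\Omega\setminus\Omega^*)\le m+r(r+1)m\le2r^2m .
\]
The maps in $\F^*$ vanish outside $\Omega^*$, and $\F^*\supseteq\one_{\Omega^*}\F_0$. By~\eqref{eq:rn} and~\eqref{eq:max}, $\F^*$ is $\kappa$-spread.

\emph{Gluing.} Let $\psi$ be the patch of a compatible family $(\phi_j)_{j\in S}$. If $\psi\in\F$, take $\phi=\one_{Z_2^c}\psi$. Otherwise $\F+\R\psi$ is not $\kappa$-spread, so for some $Z$,
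\[
\dim(\F+\R\psi)[Z]>\kappa\mu(Z)\ge\dim\F[Z].
\]
Hence some $\chi\in\F$ agrees with $\psi$ outside $Z$, and $\dim\F[Z]>\kappa\mu(Z)-1$. The spaces $\F[Z]$ and $\F[Z_2]$ lie in $\F[Z\cup Z_2]$ and intersect in $\F[Z\cap Z_2]$. Thus
\begin{align*}
\dim\F[Z\cup Z_2]-\dim\F[Z_2]&\ge\dim\F[Z]-\dim\F[Z\cap Z_2]\\
&>\kappa\mu(Z\setminus Z_2)-1 .
\end{align*}
Comparison with~\eqref{eq:max} for $j=0$ shows that $\frac\kappa2\mu(Z\setminus Z_2)<1$. Dimensions are integers, so~\eqref{eq:max} now gives $\mathcal G_j[Z\cup Z_2]=\mathcal G_j[Z_2]$ for every $j$.

For $j\in S$, the map
\[
\one_{\Omega_j^c}(\chi-\one_{Z_1^c}\phi_j)=\one_{\Omega_j^c}(\chi-\psi)
\]
belongs to $\mathcal G_j[Z]$, and hence vanishes outside $Z_2$. Therefore $\chi(T)=\phi_j(T)$ whenever $T\in\Omega^*$ and $j\in S\setminus T$. The map $\phi=\one_{Z_2^c}\chi$ has the required property.

\end{document}
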